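# The Matrix–Vector Complexity of Lipschitz Minimization When the Reduced Hessian Is Semidefinite

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a $C^2$ function with gradient bounded by $G$, to be minimized subject to $Ax=b$ from a point within distance $R$ of a solution. The matrix $A$ has condition number at most $\kappa$, where $\kappa\ge3$, and is available only through matrix–vector products. Of the Hessian $H$ we assume only that the reduced Hessian is positive semidefinite within distance $\tau>0$ of the feasible set, so $H+\rho A^TA$ may be indefinite for every $\rho$. We determine, up to absolute constant factors, how many products dimension-free first-order methods need to reach accuracy $\epsilon\le GR/200$. For $\tau\ge\epsilon/G$, randomized methods need $\kappa GR/\epsilon$ products, as if $f$ were convex, but deterministic methods need $\kappa(GR/\epsilon)^2$. As $\tau$ decreases further, the randomized cost grows like $\tau^{-1/2}$ until it meets the deterministic cost, after which both grow logarithmically. If a convexifying $\rho$ is known, a deterministic method attains the randomized bound, with a logarithmic factor more function evaluations.

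**Key words.** reduced Hessian, augmented Hessian, penalty methods, oracle complexity, randomization

**AMS subject classifications.** 90C25, 90C60, 65K05

## 1. Introduction

Penalty and augmented Lagrangian methods can solve

$$\text{minimize } f(x)\quad\text{subject to}\quad Ax=b \tag{1.1}$$

using only products with $A$ and $A^T$, without computing a basis $Z$ for the null space $\mathcal N(A)$. In exchange they move through infeasible points, and so encounter the whole Hessian $H$ of $f$. Convexity of (1.1), however, depends only on the reduced Hessian $Z^THZ$. The following theorem relates the two. Part (a) is due to Finsler [6] and part (b) to Anstreicher and Wright [1].

**Theorem 1.1.** *Let $H$ be a symmetric matrix.*

(a) *If $Z^THZ\succ0$, then $H+\rho A^TA\succ0$ for all large $\rho$.*

(b) *If $Z^THZ\succeq0$ is singular, then $H+\rho A^TA\succeq0$ for some $\rho$ if and only if $\mathcal N(Z^THZ)=\mathcal N(Z^TH^2Z)$.*

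A convex problem may therefore have no convex penalty function, and the optimal methods for convex objectives then lose their guarantees. Is this a defect of one reformulation, or are such problems harder for every algorithm?

We settle this question for Lipschitz objectives. Suppose that $\|\nabla f\|\le G$, that a solution lies within distance $R$ of the starting point, and that $A$ has condition number at most $\kappa$. Suppose also that $Z^THZ\succeq0$ within distance $\tau\in(0,\infty]$ of the feasible set. This says that (1.1) stays convex when $b$ is perturbed by a corresponding amount. Put

$$\Gamma=\frac{GR}{\epsilon},\qquad \Delta=\frac{\epsilon}{G\tau}. \tag{1.2}$$

Consider first-order methods whose number of oracle calls is bounded independently of the dimension. For $\kappa\ge3$ and $\Gamma\ge200$, Theorem 4.6 shows that the number of products needed for accuracy $\epsilon$ is, up to absolute constant factors,

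$$\kappa\Gamma+\kappa\Gamma^2\log\Big(1+\frac{\sqrt\Delta}{\Gamma}\Big)\quad\text{(randomized)},\qquad \kappa\Gamma^2+\kappa\Gamma^2\log\Big(1+\frac{\sqrt\Delta}{\Gamma}\Big)\quad\text{(deterministic)}.$$

Both bounds are attained with $O(\Gamma^2)$ gradient evaluations, the optimal order even for unconstrained convex problems [14].

For convex $f$, deterministic methods need only $O(\kappa\Gamma)$ products. When $\tau\ge\epsilon/G$, weakening $H\succeq0$ to $Z^THZ\succeq0$ therefore costs a randomized method only a constant factor, while it changes the deterministic complexity from $\epsilon^{-1}$ to $\epsilon^{-2}$. No bound on $\|H\|$ is assumed, and the lower bounds use this freedom.

## 2. Related work and applications

For convex Lipschitz objectives, $O(\kappa\Gamma)$ products and $O(\Gamma^2)$ subgradients suffice; see [7, 11]. Matching lower bounds for methods restricted to linear spans were proved for distributed optimization in [2, 18]. Smooth convex objectives are treated in [17, 22], and stationary points of nonconvex problems in [12].

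Less is known about convex problems with nonconvex objectives. Rockafellar's progressive decoupling [16] assumes that a finite penalty elicits convexity, which is what can fail in Theorem 1.1(b). Ye, Luo, Zhou, and Zhang [21] allow nonconvex local functions in a consensus problem. They require Lipschitz gradients and make an accurate projection at every step. Without a bound on $H$, that strategy gives the projected subgradient method, which uses at least a multiple of $\kappa\Gamma^2$ products.

Our method is a variant of Lan's gradient sliding [10], with gradients evaluated along the averaged trajectory as in [15]. Our penalty function is convex only up to an additive error, and such errors ordinarily accumulate under acceleration [5]. We prevent this by sampling the gradient at a random point of each step. That device is used for nonconvex stationarity in [4], and random times are used to accelerate quasar-convex minimization in [19]. The bisection in section 5 is in the spirit of [8, 9].

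The lower bounds use the staircase function of Nemirovski [13], chains of the kind in [2, 20], and a rotation argument related to [3]. Falsifying gradients at the points queried by a deterministic method is the idea behind the stationarity lower bounds of [9]. The new features here are that the falsification leaves the constrained problem convex, and that pieces active only away from the feasible set give the exact dependence on $\tau$.

One application is decentralized minimization of $\sum_i f_i(x_i)$, where $A^TA$ is a graph Laplacian and the reduced Hessian is proportional to $\sum_i\nabla^2f_i(x_i)$. Our randomized method needs only local gradients, exchanges with neighbors, and a shared random seed. Our hard examples are not separable, so we claim only the upper bounds in that setting.

## 3. Notation and background

Norms of vectors are Euclidean. We write $d(x)$ for the distance from $x$ to the feasible set and $Q$ for the orthogonal projector onto the range of $A^T$. The symbols $O$, $\Omega$, and $\asymp$ hide absolute constants in all complexity bounds.

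An *instance* of (1.1), in any dimension, satisfies the following conditions.

1. $f$ is $C^2$ on $\mathbb R^n$, and $\|\nabla f\|\le G$.
2. $A$ has full row rank, with singular values in $[1/\kappa,1]$.
3. $Z^TH(x)Z\succeq0$ whenever $d(x)\le\tau$.
4. Some solution $x^*$, with value $f^*$, satisfies $\|x^*-x_0\|\le R$.

As in [22], accuracy is measured by an exact penalty function,

$$\operatorname{err}(x)=f(x)-f^*+2G\,d(x).$$

Since $f(x)\ge f^*-Gd(x)$, this quantity bounds both $|f(x)-f^*|$ and $Gd(x)$.

A *method* is given $G,R,\kappa,\tau,\epsilon,b$, and $x_0$. It may request an *evaluation* $(f(x),\nabla f(x))$ or a *product* $Ax$ or $A^Ty$. Its requests and output are arbitrary Borel functions of earlier answers and, if it is randomized, of a random seed. It stops after at most $K$ requests, where $K$ may depend in any way on $G,R,\kappa,\tau,\epsilon$, but not on the dimension.

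Let $\mathcal P_{\rm ran}$ be the least worst-case number of products among randomized methods whose output satisfies $\mathbb E\operatorname{err}\le\epsilon$ on every instance. Define $\mathcal P_{\rm det}$ likewise for deterministic methods.

We need two standard facts.

*Result 1 (Chebyshev preconditioning).* There is a polynomial $P$ of degree $2\lceil\kappa\rceil$ with $P(0)=1$ and $0\le P\le1/6$ on $[\kappa^{-2},1]$. Indeed, the scaled Chebyshev polynomial of degree $\lceil\kappa\rceil$ is bounded there by $2e^{-2}$, and we may square it.

*Result 2.* Let $V$ be a Haar-distributed orthogonal matrix. Suppose that finitely many adaptively chosen products with $V$ or $V^T$ have been revealed, giving pairs $(v_i,Vv_i)$ with $\mathcal L=\operatorname{span}\{v_i\}$. Conditionally on them, $V|_{\mathcal L^\perp}$ is uniformly distributed among the isometries onto $(V\mathcal L)^\perp$. This follows by induction from the invariance of Haar measure.

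Set

$$M=I-P(A^TA),\qquad r(x)=M(x-x^*).$$

Because $P(0)=1$, the vector $r(x)$ can be computed from $Ax-b$ with $O(\kappa)$ products. Moreover,

$$0\preceq M\preceq I,\qquad MZ=0,\qquad d(x-r(x))\le d(x)/6. \tag{3.1}$$

We call $x\mapsto x-r(x)$ a *correction*. It does not increase the distance to $x^*$.

## 4. A general characterization

We first check that the obstruction in Theorem 1.1(b) occurs in our class. Let $u$ be smooth with compact support and $u(t)=t$ near zero. Choose a smooth $v$ with $v'(0)=0$ and $v''\ge|u''|$, where $v''$ has compact support and vanishes near zero. Take

$$f(x_1,x_2)=u(x_1)\sin x_2+v(x_1),\qquad A=(0\ \ 1),\qquad b=0.$$

The gradient is bounded, and the reduced Hessian $u''\sin x_2+v''$ is nonnegative everywhere. At the origin, however,

$$H+\rho A^TA=\begin{pmatrix}0&1\\1&\rho\end{pmatrix}$$

is indefinite for every $\rho$. Up to a rotation, this is the first example of [1].

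### 4.1. Preliminaries

The only consequence of reduced semidefiniteness that our methods use is the following.

**Lemma 4.1.** *If $d(x)\le\tau$, then for every $x'$,*

$$f(x)-f(x')\le\nabla f(x)^T(x-x')+2G\|Q(x-x')\|.$$

*Proof.* Write $x'=x+v+u$, where $u=Q(x'-x)$ and $Av=0$. The function $f$ is convex on $x+\mathcal N(A)$, so

$$f(x')\ge f(x+v)-G\|u\|\ge f(x)+\nabla f(x)^Tv-G\|u\|.$$

Finally, $\nabla f(x)^Tv\ge\nabla f(x)^T(x'-x)-G\|u\|$. □

### 4.2. A penalty method

Fix $\mu>0$ and integers $T,s\ge1$. The penalty term is

$$q(x)=\frac1{2\mu}(x-x^*)^TM(x-x^*),\qquad \nabla q=r/\mu.$$

Let $t_0=0$, and define $a_k>0$, $t_k$, and $\theta_k$ by

$$t_k=t_{k-1}+a_k,\qquad a_k^2=\mu t_k,\qquad \theta_k=a_k/t_k.$$

Then $\theta_1=1$, the $\theta_k$ decrease, and $\theta_ka_k=\mu$. Since $\sqrt{t_k}-\sqrt{t_{k-1}}\in[\sqrt\mu/2,\sqrt\mu]$, we have $\mu k^2/4\le t_k\le\mu k^2$. Put $w_j=2j/(s(s+1))$ for $1\le j\le s$.

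Starting from $z_0=x_0$, the method builds a path $x(t)$. Iteration $k=1,\dots,T$ is as follows.

1. Set $y=(1-\theta_k)x_{k-1}+\theta_kz_{k-1}$, $\;c=z_{k-1}-a_k\nabla q(y)$, and $\bar g_0=0$.
2. Divide $[t_{k-1},t_k]$ into consecutive intervals $I_j$ of length $a_kw_j$. For $j=1,\dots,s$, let $t'$ be the left endpoint of $I_j$ and set
$$v_j=c-a_k\bar g_{j-1},\qquad x(t)=\frac{t'x(t')+(t-t')v_j}{t}\quad(t\in I_j).$$
Let $g_j=\nabla f(x(t))$ at a uniformly random $t\in I_j$, and set
$$\bar g_j=\bar g_{j-1}+\tfrac{2}{j+1}(g_j-\bar g_{j-1}).$$
3. Set $x_k=x(t_k)$ and $z_k=v_{s+1}:=c-a_k\bar g_s$.

On the very first interval, where $t'=0$, the path is the constant $v_1$. The method uses $O(\kappa T)$ products and $sT$ gradients. Its *deterministic variant* has $s=1$ and takes $g_1=\nabla f(x_k)$.

**Lemma 4.2.** *Suppose that $d(x_0)\le2\mu G\le\tau$. Then*

$$\mathbb E\operatorname{err}(x_T)\le\frac{2R^2}{\mu T^2}+8\mu G^2\Big(1+\frac Ts\Big). \tag{4.1}$$

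*The deterministic variant satisfies*

$$\operatorname{err}(x_T)\le\frac{2R^2}{\mu T^2}+8\mu G^2(1+2T). \tag{4.2}$$

*Proof.* We first show by induction that, during iteration $k$,

$$d(x(t))\le2\mu G,\qquad \theta_k\,d(v_j)\le4\mu G\quad(1\le j\le s+1). \tag{4.3}$$

The previous iteration, or the hypothesis if $k=1$, gives $d(x_{k-1})\le2\mu G$ and $\theta_kd(z_{k-1})\le4\mu G$. Thus $d(y)\le6\mu G$. Now

$$(1-\theta_k)x_{k-1}+\theta_kv_j=y-r(y)-\mu\bar g_{j-1}.$$

By (3.1) and $\|\bar g_{j-1}\|\le G$, each of these points is within $2\mu G$ of the feasible set. The first bound in (4.3) follows because $x(t)$ is a convex combination of these points and $x_{k-1}$. The second follows from the triangle inequality for $d(\cdot)=\|Q(\cdot-x^*)\|$.

Next consider the inner loop. Let

$$h_j(v)=a_kg_j^Tv+\tfrac12\|v-c\|^2,\qquad F_j=\sum_{i\le j}w_ih_i,\qquad F_0=0.$$

The quadratic $F_j$ has minimizer $v_{j+1}$ and Hessian $\frac{j(j+1)}{s(s+1)}I$. Hence

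$$w_jh_j(v_j)=\min F_j-\min F_{j-1}+\frac{j(j+1)}{2s(s+1)}\|v_{j+1}-v_j\|^2.$$

Since $\|v_{j+1}-v_j\|\le4a_kG/(j+1)$, summation gives

$$\sum_jw_jh_j(v_j)\le F_s(x^*)-\tfrac12\|z_k-x^*\|^2+8a_k^2G^2/s.$$

Put $\bar v=\sum_jw_jv_j$. Applying Jensen's inequality and substituting for $c$, we obtain

$$\begin{aligned}&a_k\sum_jw_jg_j^T(v_j-x^*)+a_k\nabla q(y)^T(\bar v-x^*)+\tfrac12\|\bar v-z_{k-1}\|^2\\&\qquad\le\tfrac12\|z_{k-1}-x^*\|^2-\tfrac12\|z_k-x^*\|^2+8a_k^2G^2/s.\end{aligned} \tag{4.4}$$

We have $x_k=(1-\theta_k)x_{k-1}+\theta_k\bar v$ and $t_k\theta_k^2=\mu$. Because $0\preceq\nabla^2q\preceq I/\mu$ and $q(x^*)=0$,

$$\begin{aligned}t_kq(x_k)&\le t_k\big(q(y)+\nabla q(y)^T(x_k-y)\big)+\tfrac12\|\bar v-z_{k-1}\|^2\\&\le t_{k-1}q(x_{k-1})+a_k\nabla q(y)^T(\bar v-x^*)+\tfrac12\|\bar v-z_{k-1}\|^2.\end{aligned}$$

Insert this in (4.4) and sum over $k$. Using $q\ge0$ and $\sum_ka_k^2\le\mu Tt_T$, we find

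$$\sum_{k,j}a_kw_j\,g_j^T(v_j-x^*)\le\tfrac12R^2+8\mu G^2Tt_T/s, \tag{4.5}$$

where the dependence of $g_j$ and $v_j$ on $k$ is suppressed. This holds for every choice of sampling times.

It remains to bring in $f$. Let $\varphi(t)=t\,(f(x(t))-f^*)$. On $I_j$ we have $t\dot x=v_j-x$, so Lemma 4.1 and (4.3) give

$$\varphi'(t)=f(x)-f^*+\nabla f(x)^T(v_j-x)\le\nabla f(x)^T(v_j-x^*)+4\mu G^2. \tag{4.6}$$

The path on $I_j$ is fixed before the sampling time is drawn. The increase of $\varphi$ on $I_j$ is therefore at most the conditional expectation of

$$a_kw_j\big(g_j^T(v_j-x^*)+4\mu G^2\big). \tag{4.7}$$

Sum these bounds, use (4.5), divide by $t_T\ge\mu T^2/4$, and add $2Gd(x_T)\le4\mu G^2$. This proves (4.1).

For the deterministic variant, write

$$\varphi(t_k)-\varphi(t_{k-1})=t_{k-1}\big(f(x_k)-f(x_{k-1})\big)+a_k\big(f(x_k)-f^*\big).$$

Apply Lemma 4.1 to both differences, and use $t_{k-1}(x_k-x_{k-1})=a_k(v_1-x_k)$. The result is at most (4.7) plus $8\mu G^2t_{k-1}$. These extra terms add at most $8\mu G^2T$ to the final error, which proves (4.2). □

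The error in Lemma 4.1 is paid once in (4.1), but $T$ times in (4.2). We shall see that no deterministic method can avoid this loss.

### 4.3. Hard examples

Let $\kappa\ge3$ and fix positive integers $\ell,\nu,N$ with $J=\nu N\ge2$. Put

$$h=\lfloor\kappa/3\rfloor,\qquad \lambda=2^{-1/h},\qquad p=(\ell+2)h,\qquad \omega=2^{-\ell-1}.$$

Define the $(p-1)\times p$ matrix $B$ by $(Bw)_i=(w_{i+1}-\lambda w_i)/(1+\lambda)$. The triangle inequality, applied to $B^T$, shows that its singular values lie between $(1-\lambda)/(1+\lambda)$ and $1$. By concavity of $\tanh$,

$$\frac{1-\lambda}{1+\lambda}=\tanh\frac{\log2}{2h}\ge\frac1{3h}\ge\frac1\kappa.$$

The null space of $B$ is spanned by $w=(\lambda^i)_{i=1}^p$. Let $\hat a$ and $\hat b$ be the unit vectors obtained by keeping only the first $h$, respectively the last $h$, entries of $w$ and normalizing. Then

$$\hat b^Tw=\omega\,\hat a^Tw,\qquad (\hat a^Tw)^2\ge\tfrac34\|w\|^2.$$

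The variable will be a $p\times L$ matrix $X$ with the Frobenius norm, where $L$ is very large. The constraint is $BX=0$ and the starting point is $0$. For $1\le j\le J$, define the orthonormal linear functionals

$$\alpha_j=\hat a^TXe_j,\qquad \beta_j=\hat b^TXe_j,$$

and collect them in $\xi(X)\in\mathbb R^{2J}$. On the feasible set, $\beta_j=\omega\alpha_j$. Let $\bar X$ be the feasible matrix with every $\alpha_j=2N$ and with zero columns after the $J$th. Then

$$\|\bar X\|<R_0:=4N\sqrt J.$$

Both examples are built from a $5\sqrt\nu$-Lipschitz function $\psi$ on $\mathbb R^{2J}$ with $\psi(0)\le0$. Set

$$\varrho(X)=10\sqrt\nu\Big(\sqrt{R_0^2+\|X\|^2}-2R_0\Big),\qquad \tilde\psi(X)=\mathbb E\max\{\psi(\xi(X)+\xi'),\ \varrho(X)+t'\}.$$

Here $(\xi',t')$ has a smooth density supported in $[-\delta,\delta]^{2J+1}$. The number $\delta>0$ is taken sufficiently small in terms of $\ell,\nu,N$ alone.

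The function $\tilde\psi$ is smooth and $10\sqrt\nu$-Lipschitz. When $\|X\|\ge5R_0$, the second term in the maximum is positive and strictly the larger, so $\tilde\psi(X)>0$ and $\nabla\tilde\psi(X)$ is a multiple of $X$. Note also that $\varrho(\bar X)<-2N-1$.

We now describe what $k$ products can reveal. Write $k=(c-1)\ell h+i$ with $0\le i<\ell h$. Let $\mathcal X_k$ consist of the $p\times L$ matrices that vanish after column $c$ and whose column $c$ vanishes below row $h+i$. Define $\mathcal Y_k$ in the same way for $(p-1)\times L$ matrices. These subspaces increase with $k$, and

$$B\mathcal X_k\subseteq\mathcal Y_k,\qquad B^T\mathcal Y_k\subseteq\mathcal X_{k+1}. \tag{4.8}$$

Let $k_0=\ell h(J-1)$. For $k<k_0$, say that $X$ has *type $k$* if $\|X\|\ge5R_0$, or if its first $J$ columns are within Frobenius distance $\delta$ of those of a matrix in $\mathcal X_k$. In the second case the *hidden variables*, namely $\beta_c$ and all $\alpha_j,\beta_j$ with $j>c$, are at most $\delta$ in absolute value.

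Call a Borel vector field $\gamma$ *slow* if

$$\gamma(X)\in\mathcal X_k+\operatorname{span}\{X\}\quad\text{whenever $k<k_0$ and $X$ has type $k$.}$$

**Lemma 4.3.** *Let $\phi$ be a Borel function, let $\gamma$ be slow, and let $U,V$ be independent Haar-distributed orthogonal maps of $\mathbb R^{(p-1)\times L}$ and $\mathbb R^{p\times L}$. Run a method with the constraint map $x\mapsto U(B(V^Tx))$, answering evaluations at $x$ by $(\phi(V^Tx),V\gamma(V^Tx))$. Suppose it makes at most $K$ requests, of which fewer than $k_0$ are products. If $L$ is large enough in terms of $K,p,J,R_0,\delta$, then with probability greater than $2/3$ its output $x$ is such that $V^Tx$ has type $k_0-1$.*

*Proof.* Fix the method's random seed, and generate $U$ and $V$ only as they are needed. By Result 2, when the method presents a vector $x$, the matrix $V^Tx$ is a linear combination of earlier unrotated requests and answers and of a uniformly random unit vector orthogonal to them. That unit vector can be generated by orthogonalizing a fresh Gaussian matrix. The same holds for $U^Ty$. Rotating an answer back uses separate randomness and adds nothing further to the unrotated spans.

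We may thus simulate the run with $K+1$ Gaussian matrices of each shape, drawn in advance. Let $\mathcal S\subseteq\mathbb R^L$ be the span of all their rows. It is a uniformly distributed subspace of dimension at most $2p(K+1)$, so its orthogonal projector $\Pi$ satisfies

$$\mathbb E\sum_{j\le J}\|\Pi e_j\|^2\le2p(K+1)J/L.$$

For large $L$, the following event therefore has probability greater than $2/3$: in every vector of $\mathcal S$, the first $J$ entries have norm at most $\delta/(5R_0)$ times the norm of the remaining entries.

On this event, suppose that $X=X'+X''$, where $X'\in\mathcal X_k$ and the rows of $X''$ lie in $\mathcal S$. After column $J$ the matrices $X$ and $X''$ agree. The first $J$ columns of $X''$ thus have norm at most $\delta\|X\|/(5R_0)$, and $X$ has type $k$.

We claim that after $k$ products, every unrotated request and answer is the sum of an element of $\mathcal X_k$ or $\mathcal Y_k$ and a matrix with rows in $\mathcal S$. New requests have this form by the first paragraph. Evaluations preserve it because $\gamma$ is slow. Products preserve it, with $k$ increased by one, by (4.8) and because left multiplication keeps rows in $\mathcal S$. The output is treated as one more request. □

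The first example gives the dependence on $\tau$.

**Lemma 4.4.** *Suppose that $\ell=1$ or $\nu=1$. Then $\mathcal P_{\rm ran}\ge\ell h(\nu N-1)$ for the parameters*

$$G=10\sqrt\nu,\qquad R=R_0,\qquad \epsilon=N/2,\qquad \tau=\omega/(4\sqrt\nu).$$

*If $N=1$, this also holds with $\tau=\infty$.*

*Proof.* Divide the first $J$ columns into $N$ blocks of length $\nu$. Define

$$C_i=-i-\alpha_{(i-1)\nu+1}+\sum_{j=(i-1)\nu+1}^{i\nu-1}\Big(\frac{\beta_j}{\omega}-\alpha_{j+1}-\frac1{8\nu}\Big)_+\qquad(1\le i\le N),$$

$$D_i=-i-1+\min\Big\{\frac\omega8,\ \frac\omega4-\beta_{i\nu}-\alpha_{i\nu+1}\Big\}\qquad(1\le i<N).$$

Let $\psi$ be the maximum of $-2N$ and all the $C_i$ and $D_i$. Either $\omega=1/4$ or the sums are empty, so $\psi$ is $5\sqrt\nu$-Lipschitz. Also $\psi(0)=-1$. Take $f=\tilde\psi$.

*The problem is an instance.* The $C_i$ are convex, and we show that the concave pieces $D_i$ play no part near the feasible set. Put $\eta_j=\alpha_j-\beta_j/\omega$. Dropping the positive parts gives

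$$C_i\ge-i-\frac18-\alpha_{i\nu}-\sum_{j=(i-1)\nu+1}^{i\nu-1}\eta_j=-i-\frac18-\frac{\beta_{i\nu}}\omega-\sum_{j=(i-1)\nu+1}^{i\nu}\eta_j. \tag{4.9}$$

The last sum is a linear functional of norm at most $\sqrt{2\nu}/\omega$ that vanishes on the feasible set. When $d(X)\le\omega/(4\sqrt\nu)$, it is less than $1/2$, even after the shift by $\xi'$. If $\beta_{i\nu}<\omega/4$, then (4.9) gives $C_i>-i-7/8\ge D_i$. If $\beta_{i\nu}\ge\omega/4$, then

$$D_i\le-i-1-\alpha_{i\nu+1}\le C_{i+1}.$$

The $D_i$ can thus be deleted in this region, and $f$ is convex there. When $N=1$ there are no $D_i$, and $f$ is convex everywhere. At $\bar X$ we have $C_i=-i-2N$, so $f(\bar X)=-2N=\min f$.

*The gradient is slow.* Let column $c$ lie in block $i$, and suppose all hidden variables are less than $3\delta$ in absolute value. Every positive part with index $j\ge c$ then vanishes. Consequently $C_1,\dots,C_i$ and $D_1,\dots,D_{i-1}$ do not depend on the hidden variables. If $i<N$, then $D_i$ equals the constant $-i-1+\omega/8$ and exceeds every $C_{i'}$ and $D_{i'}$ with $i'>i$.

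So $\psi$ is independent of the hidden variables in this region. At a point of type $k$, the gradient $\nabla f(X)$ is therefore a combination of $X$, the matrices $\hat ae_j^T$ with $j\le c$, and the matrices $\hat be_j^T$ with $j<c$. The last two families lie in $\mathcal X_k$.

*The output is inaccurate.* Let $X$ have type $k_0-1$. If $\|X\|\ge5R_0$, then $\operatorname{err}(X)\ge2N$. Otherwise $|\alpha_J|\le\delta$. The first sum in (4.9) is either empty or has $\omega=1/4$, so it is at most $5\sqrt\nu\,d(X)$. Hence

$$C_N+2Gd(X)\ge-N-\tfrac18-\delta,$$

and $\operatorname{err}(X)\ge3N/4$ for small $\delta$.

By Lemma 4.3, a method with fewer than $k_0$ products has expected error greater than $N/2$ on the randomly rotated instance. The same is then true for some fixed pair of rotations. □

In the second example, the gradients are falsified in directions that the reduced Hessian does not detect.

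**Lemma 4.5.** *For $N\ge2$, we have $\mathcal P_{\rm det}\ge h(N-1)$ for the parameters*

$$G=15,\qquad R=4N^{3/2},\qquad \epsilon=N/2,\qquad \tau=\infty.$$

*Proof.* Take $\ell=\nu=1$, so that $J=N$, $\omega=1/4$, and $R=R_0$. Let

$$\psi=\max\Big\{-2N,\ \max_{1\le i\le N}(-i-4\beta_i)\Big\},\qquad \phi=\tilde\psi+\delta\varrho.$$

The function $\tilde\psi$ is convex and attains its minimum $-2N$ at $\bar X$. Since $\nabla^2\varrho\succ0$, we have $\nabla^2\phi\succ0$ everywhere. The gradient has the form

$$\nabla\phi(X)=-4\sum_{i=1}^N\pi_i(X)\,\hat be_i^T+\pi_0(X)X,$$

where $\pi_i(X)$, for $i\ge1$, is the probability that the piece $-i-4\beta_i$ attains the maximum in the definition of $\tilde\psi$. Define a false gradient by

$$\gamma(X)=-\sum_{i=1}^N\pi_i(X)\,\hat ae_i^T+\pi_0(X)X.$$

Because $(4\hat b-\hat a)^Tw=0$, the difference $\gamma-\nabla\phi$ is orthogonal to the feasible subspace. Its norm is at most $\sqrt{17}$.

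The field $\gamma$ is slow. Indeed, if the hidden variables are small, then piece $c$ exceeds all later pieces, so $\pi_i=0$ for $i>c$. If $\|X\|\ge5R_0$, then $\pi_i=0$ for all $i\ge1$.

Consider a deterministic method that makes fewer than $k_0=h(N-1)$ products on every instance. Run it against $(\phi,\gamma)$, stopping it with an arbitrary output if it tries to exceed its budgets. By Lemma 4.3, we can fix rotations for which its output $X$ has type $k_0-1$. Then $|\beta_N|\le\delta$ or $\|X\|\ge5R_0$. In either case, for small $\delta$,

$$\phi(X)-\phi(\bar X)\ge3N/4. \tag{4.10}$$

We now construct an instance on which the method receives exactly these answers. Let $X_1,X_2,\dots$ be the finitely many distinct evaluation points, in unrotated coordinates, and put $\zeta_i=\gamma(X_i)-\nabla\phi(X_i)$. Choose smooth functions $0\le\chi_i\le1$ with disjoint compact supports and with $\chi_i=1$ near $X_i$. For $\sigma>0$, set

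$$f(Y)=\phi(Y)+\sigma\sum_i\chi_i(Y)\sin\frac{\langle\zeta_i,Y-X_i\rangle}{\sigma}.$$

Then $f(X_i)=\phi(X_i)$, $\nabla f(X_i)=\gamma(X_i)$, and $|f-\phi|\le\sigma$.

Each sine factor is constant along the feasible subspace. The reduced Hessians of $f$ and $\phi$ therefore differ only on a fixed compact set, and by at most a fixed multiple of $\sigma$. For small $\sigma$, the reduced Hessian of $f$ is positive definite everywhere. In addition,

$$\|\nabla f\|\le10+10\delta+\sqrt{17}+\sigma\max_i\sup\|\nabla\chi_i\|\le15.$$

Since $\tilde\psi\ge\tilde\psi(\bar X)$ and $\varrho$ increases strictly with the norm, small $\sigma$ also ensures that $f(Y)>f(\bar X)$ whenever $\|Y\|\ge R_0$. A solution thus exists within distance $R_0$ of the origin.

After rotation, $f$ is an instance on which the method makes the same requests and returns the same output. By (4.10), its error is at least $3N/4-2\sigma>N/2$. □

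### 4.4. The main theorem

Recall $\Gamma$ and $\Delta$ from (1.2), with $\Delta=0$ when $\tau=\infty$.

**Theorem 4.6.** *Let $\kappa\ge3$, $0<\tau\le\infty$, and $0<\epsilon\le GR/200$. For the instances and methods of section 3,*

$$\text{(a)}\quad\mathcal P_{\rm ran}\asymp\kappa\Gamma+\kappa\Gamma^2\log\Big(1+\frac{\sqrt\Delta}{\Gamma}\Big),$$

$$\text{(b)}\quad\mathcal P_{\rm det}\asymp\kappa\Gamma^2+\kappa\Gamma^2\log\Big(1+\frac{\sqrt\Delta}{\Gamma}\Big).$$

*Each upper bound is attained by a method that uses $O(\Gamma^2)$ gradients and no function values.*

*Proof.* We begin with the upper bounds for $\Delta\le\Gamma^2$. With $\bar\Delta=\max(1,\Delta)$, the expressions in (a) and (b) are then of order $\kappa\Gamma\sqrt{\bar\Delta}$ and $\kappa\Gamma^2$.

For the randomized method, choose

$$\mu=\frac{\epsilon}{32\bar\Delta G^2},\qquad T=\lceil12\Gamma\sqrt{\bar\Delta}\,\rceil,\qquad s=\lceil T/\bar\Delta\rceil. \tag{4.11}$$

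The right side of (4.1) is at most $(\frac49+\frac14+\frac14)\epsilon$, and $sT\le T+T^2/\bar\Delta=O(\Gamma^2)$.

For the deterministic variant, choose $\mu=10^{-4}\epsilon/(\Gamma G)^2$ and $T=\lceil200\Gamma^2\rceil$. Each of the two terms in (4.2) is then at most $\epsilon/2$.

In both cases $2\mu G\le\tau$. The remaining hypothesis of Lemma 4.2, that $d(x_0)\le2\mu G$, is secured by $O(\log\Gamma)$ preliminary corrections.

If $\Delta>\Gamma^2$, let $\ell=\lceil\log_6(\Delta/\Gamma^2)\rceil$, and let

$$\Phi(x)=x^*+(I-M)^\ell(x-x^*)$$

be the result of $\ell$ corrections. The function $f\circ\Phi$ is $G$-Lipschitz and agrees with $f$ on the feasible set. Its reduced Hessian is $Z^TH(\Phi(x))Z$, which by (3.1) is positive semidefinite for $d(x)\le6^\ell\tau$. The previous case therefore applies to $f\circ\Phi$. Each of its $O(\Gamma^2)$ gradients costs one gradient of $f$ and $O(\kappa\ell)$ products. We return $\Phi(x_T)$, whose error for $f$ is at most that of $x_T$ for $f\circ\Phi$. This completes the upper bounds.

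For the lower bounds, rescaling $x$ and $f$ shows that the complexities depend only on $\kappa,\Gamma,\Delta$. They are nondecreasing in $\Gamma$ and $\Delta$, since increasing $R$ or decreasing $\tau$ enlarges the class. The parameters of Lemma 4.4 correspond to

$$\Gamma_0=80\nu\sqrt N,\qquad \Delta_0=2^{\ell+1}N/5,$$

and we may take $\Delta_0=0$ when $N=1$. Choose

$$N=\max\big\{1,\lfloor\min(\Delta,(\Gamma/80)^2)\rfloor\big\},\qquad \nu=\Big\lfloor\frac{\Gamma}{80\sqrt N}\Big\rfloor.$$

Take $\ell=1$ if $\Delta<4\Gamma^2$, and $\ell=\lfloor\log_2(\Delta/\Gamma^2)\rfloor$ otherwise. In the latter case $\nu=1$. In both cases $\nu N\ge2$, $\Gamma_0\le\Gamma$, and $\Delta_0\le\Delta$. Since $h\ge\kappa/6$, Lemma 4.4 gives

$$\mathcal P_{\rm ran}\ge\ell h(\nu N-1)=\Omega\big(\kappa\,\ell\,\Gamma\min(\sqrt{\bar\Delta},\Gamma)\big),$$

which is the order stated in (a).

Finally, the parameters of Lemma 4.5 correspond to $\Gamma_0=120\sqrt N$ and $\Delta_0=0$. Taking $N=\lfloor(\Gamma/120)^2\rfloor\ge2$ gives $\mathcal P_{\rm det}=\Omega(\kappa\Gamma^2)$. Together with $\mathcal P_{\rm det}\ge\mathcal P_{\rm ran}$, this proves (b). □

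### 4.5. Special cases

With $\tau_*=\epsilon^3/(G^3R^2)$, Theorem 4.6 divides into three ranges.

| Range of $\tau$ | $\mathcal P_{\rm ran}$ | $\mathcal P_{\rm det}$ |
|---|---|---|
| $\tau\ge\epsilon/G$ | $\kappa GR/\epsilon$ | $\kappa(GR/\epsilon)^2$ |
| $\tau_*\le\tau\le\epsilon/G$ | $\kappa R\sqrt{G/(\tau\epsilon)}$ | $\kappa(GR/\epsilon)^2$ |
| $0<\tau\le\tau_*$ | $\kappa(GR/\epsilon)^2\log(2\tau_*/\tau)$ | the same |

For any fixed $\tau>0$, the first row applies once $\epsilon$ is small enough. The class with $\tau=0$, on the other hand, contains all the others, so the last row has the following consequence.

**Corollary 4.7.** *Let $\kappa\ge3$ and $0<\epsilon\le GR/200$. If the reduced Hessian is required to be positive semidefinite only on the feasible set, then no method in the sense of section 3 achieves expected error $\epsilon$ on all instances.*

The proof of (4.1) uses only $\|g_j\|\le G$ and the conditional mean of $g_j$. The upper bound in Theorem 4.6(a) therefore remains valid when gradients are replaced by conditionally unbiased estimates of norm at most $G$.

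## 5. Relationship to the penalty parameter

In the example of Lemma 4.5, the reduced Hessian is positive definite, and $H\succ0$ outside a compact set. Theorem 1.1(a) and compactness then give a finite $\rho$ for which $f+\frac\rho2\|Ax-b\|^2$ is convex. The mere existence of such a $\rho$ thus does not help a deterministic method. A known bound on $\rho$ does, even a very crude one.

**Corollary 5.1.** *Under the hypotheses of Theorem 4.6, suppose that a number $\rho\ge0$ is known such that $H(x)+\rho A^TA\succeq0$ whenever $d(x)\le\tau$. Then a deterministic method achieves error $\epsilon$ with $O(\mathcal P_{\rm ran})$ products and $O\big(\Gamma^2\log(2+\rho R^2/\epsilon)\big)$ evaluations.*

*Proof.* If $\Delta>\Gamma^2$, apply Theorem 4.6(b). Otherwise use the parameters (4.11), and choose each sampling time as follows. Bisect $I_j$ a total of $i$ times, always keeping the half on which $t\,f(x(t))$ increases more. Then sample at the right endpoint of the remaining interval. This requires no products, and the mean slope of $\varphi$ on the remaining interval is at least its mean slope on $I_j$.

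On the very first interval, $\varphi$ is linear. Every other $I_j$ has left endpoint $t'>0$ and length at most $2t'$. For $k=1$ this follows from the weights $w_j$, and for $k\ge2$ from $\theta_k\le\theta_2<2/3$. By (4.3) and $1/\theta_k\le T$, we have $\|A(v_j-x(t))\|\le6\mu GT$. Consequently

$$\varphi''(t)=\frac1t(v_j-x)^TH(x)(v_j-x)\ge-\frac{36\rho\mu^2G^2T^2}{t'}.$$

Take $i=\lceil\log_2(1+72\rho\mu T^2)\rceil$. The mean slope of $\varphi$ on $I_j$ then exceeds $\varphi'$ at the sampling time by at most $\mu G^2$. By (4.6), the increase of $\varphi$ on $I_j$ is at most (4.7) plus $a_kw_j\mu G^2$.

Thus (4.1) holds without the expectation and with an extra term $\mu G^2\le\epsilon/32$. The total is still less than $\epsilon$. Since $\mu T^2=O(R^2/\epsilon)$, the number of evaluations is as claimed. □

The penalty parameter $1/\mu$ used by this method does not depend on $\rho$, and its penalty function need not be convex. The threshold in Theorem 1.1 affects only the length of a bisection, and a randomized method does not need that threshold to be finite.
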